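# The Minimax Gain of Client Importance Sampling under Local Rényi Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated algorithms such as LOCKS ask many clients for a noisy gradient norm and let only a few upload. We determine, up to universal constants, how far such schemes can reduce the mean squared error of the aggregated gradient. There are $n$ i.i.d. clients, $b$ expected uploads per round, and a total local privacy budget of $\rho$-zCDP with $\rho\le1$. The gradients are drawn in advance. They have norm at most $1$, mean norm at most $p$, and total norm at most $S$ per client over the run. Without privacy, importance sampling can gain a factor $1/p$. With privacy, its minimax gain over data-independent sampling has order

$$\min\Big\{\frac1p,\ \exp\Big(2\sqrt{\rho\log\big(1+\tfrac{n}{bS}\big)}\Big)\Big\},$$

provided $b$ is large enough for data-independent sampling to be useful. The lower bound allows interactive norm reports, client memory, biased estimators, and self-selection by gradient direction. The matching algorithm has no dependence on the number of rounds except through $S$.

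**Keywords:** local differential privacy, client sampling, federated learning, minimax lower bounds

## 1 Introduction

Each step of stochastic gradient descent estimates an average gradient from a sample. When most gradients are small, uniform sampling wastes most of that sample. Suppose a fraction $p$ of the gradients have norm one and the rest vanish. Then $b$ uniform samples give squared error of order $p/b$, while sampling in proportion to the norm gives $p^2/b$. This is the benefit of importance sampling [17]. Chen, Horváth and Richtárik [7] derive the optimal probabilities for federated clients whose norms are known exactly.

Under differential privacy, the norm and the decision to upload are themselves sensitive. DPIS [16] and Fay, Mair and Sjölund [10] study importance sampling with a trusted curator. Mulay's LOCKS [15] moves the noise to the clients: a cohort reports noisy norms, and the server uses them to choose who uploads a noisy gradient. Its convergence theorem covers uniform sampling, and its experiments show mild gains from using the norms. How large those gains can be is left open.

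Existing local lower bounds do not settle this. For one round and $\rho\le1$, the rate with all $n$ clients uploading is $d/(n\rho)$ [8, 9]. The Gaussian mechanism on $b$ clients gives $d/(b\rho)$. The gap between them is the whole ratio $n/b$ that client sampling hopes to exploit.

We close this gap up to universal constants, for any number of rounds. Theorem 5.1 gives the minimax error with and without data-dependent sampling, for $\rho\le1$ and the gradient model of Section 3.2. In that model it has three consequences.

- If $n/(bS)\le e^{1/\rho}-1$, uniform sampling is optimal up to a constant.
- For fixed $\rho$, the largest possible gain grows faster than every power of $\log(n/(bS))$ and slower than every power of $n/(bS)$.
- If each of $T\ge\rho\log(1+n/b)$ rounds is a separate protocol with budget $\rho/T$, the gain is at most a constant.

For a single round with $n\ge2b$, we also show that the Gaussian mechanisms of LOCKS come within a factor $O(\log(1+n/b))$ of the optimum, once norms are randomly rounded and selection uses a threshold.

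## 2 Motivation

The privacy noise enters the convergence bound of [15] through a variance term $d\sigma_0^2/b$. We ask how small the per-round error can be when the reports, selection rule, randomizer and estimator may all be redesigned.

Importance sampling needs a client with a large gradient to upload much more often than a client with a small one. Privacy limits exactly this ratio. Rényi privacy permits a large ratio only on rare events, and the relevant event is that a client ever uploads while its gradient is large. Under uniform sampling this happens about $bS/n$ times in expectation. Our results show that this number determines the effective privacy level.

Several ingredients come from earlier work. We use Fisher information and the van Trees inequality as Barnes, Chen and Özgür do [4]. Our randomizer is a variant of PrivUnitG [2], which derives from PrivUnit [5]. Charging each client according to its own norms follows individual privacy accounting [11], and our token rule uses the attenuation idea of Alaei's magician problem [1]. Dependence on sparsity rather than length also appears in private sparse aggregation [18], and random participation is used for central privacy in [3]. The new steps are an information bound that scales with a client's probability of ever uploading, and a protocol that matches it across rounds.

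## 3 Preliminaries

Logarithms are natural and norms are Euclidean. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $\phi$ and $\bar\Phi$ for the standard Gaussian density and upper tail.

### 3.1 Differential Privacy

For $\alpha>1$, let $\Psi_\alpha(P\|P')=\int (dP)^\alpha(dP')^{1-\alpha}$. The Rényi divergence is $D_\alpha=\log\Psi_\alpha/(\alpha-1)$.

**Definition 3.1 (Local zCDP [6, 14]).** A protocol is $\rho$-zCDP if changing one client's entire input changes the law of the public transcript from $P$ to some $P'$ with

$$D_\alpha(P\|P')\le\rho\alpha\qquad\text{for all }\alpha>1.\tag{1}$$

This is the Rényi privacy curve of the Gaussian mechanism. We use the following facts [6].

- $\Psi_\alpha$ is jointly convex and multiplicative over product measures.
- If $e^{-\varepsilon'}\le dP/dP'\le e^{\varepsilon'}$, then $D_\alpha(P\|P')\le\min\{\varepsilon',\alpha\varepsilon'^2/2\}$.
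- A Gaussian mechanism with sensitivity $\Delta$ and variance $\sigma^2$ is $\Delta^2/(2\sigma^2)$-zCDP. Budgets add under adaptive composition.

### 3.2 Federated Gradient Estimation

There are $T$ rounds. Client $i$ sees $X_{i,t}\in\mathbb R^d$ at the start of round $t$. Every party has an independent private random seed. A round has two stages.

1. **Probe.** The parties exchange any fixed finite number of public messages. Server messages depend on the transcript and the server's seed. A message of client $i$ may depend on the transcript, its seed, its earlier gradients and $\|X_{i,t}\|$.
2. **Upload.** Simultaneously, each client stays silent (outputs $\bot$) or uploads an arbitrary message. Both the decision and the message may now also depend on $X_{i,t}$ itself.

The server then computes $\hat g_t$ from the transcript so far, which records who was silent. A protocol is *data-independent* if the server announces the uploaders in the probe stage, as a function of its seed alone.

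LOCKS has this two-stage form. So does self-selection by cosine similarity to a broadcast vector. A transmitted message that depends on the current direction counts as an upload.

#### 3.2.1 Assumptions

Fix $p\in(0,1]$, $b\in[1,n]$, $\rho\in(0,1]$ and an integer $S\in[1,T]$.

**Assumption 1 (Gradients).** The rows $(X_{i,1},\dots,X_{i,T})$ are drawn i.i.d. before the protocol starts. Their unknown law satisfies

$$\|X_{i,t}\|\le1,\qquad\sum_t\|X_{i,t}\|\le S,\qquad\mathbb E\|X_{i,t}\|\le p .$$

Dependence within a row is arbitrary. Taking $S=T$ removes the second condition.

**Assumption 2 (Uploads).** For every such law, each round has at most $b$ uploads in expectation.

**Assumption 3 (Privacy).** The $T$-round transcript is $\rho$-zCDP over all rows satisfying the first two conditions of Assumption 1.

Let $\mathcal R$ be the infimum over protocols of the supremum over laws of $\max_t\mathbb E\|\hat g_t-\mathbb EX_{1,t}\|^2$. Define $\mathcal R_{\rm ind}$ in the same way for data-independent protocols. Throughout, put

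$$\lambda=\frac{bS}{n},\qquad L=\log\Big(1+\frac1\lambda\Big),\qquad\varepsilon=2\sqrt{\rho L},$$

$$\gamma=\max\{p,e^{-\varepsilon}\},\qquad H=\min\{d,\log(2+pe^\varepsilon)\}\cdot\min\{1,\varepsilon^2\}.$$

## 4 Preliminary Work

Algorithm 1 (Section 6) uses two kinds of output law.

- $Q_0$ outputs $V\sim N(0,I_d)$ with probability $\gamma_0$, and $\bot$ otherwise.
- For a unit vector $u$, $Q_u$ follows $Q_0$ with probability $1-\eta$. Otherwise it outputs $V\sim N(0,I_d)$ conditioned on $\langle V,u\rangle\ge z$, where $\bar\Phi(z)=\omega$.

In each round, each client is invited independently with probability $q$. The parameters are:

| | $q$ | $\gamma_0$ | $\omega$ | $\eta$ |
|---|---|---|---|---|
| $\varepsilon<9$ | $b/n$ | $1$ | $1/2$ | $\varepsilon/30$ |
| $\varepsilon\ge9$ | $b/(2\gamma n)$ | $\gamma$ | $e^{-\varepsilon}/(2\gamma)$ | $1/200$ |

The *data-independent variant* always takes $q=b/n$, and an invited client uploads the zero vector in place of $\bot$. The proof of Theorem 5.2 verifies that $q\le1$.

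The conditioned Gaussian has mean $\tau u$, where $\tau=\phi(z)/\omega\ge\max\{z,\sqrt{2/\pi}\}$. Its second moment is $d+z\tau\le d+\tau^2$. Since $z\ge0$ and $\omega\ge\phi(z+1)$,

$$\tau^2\gtrsim\log(1/\omega).\tag{2}$$

Each client starts with $K=\lceil Sq\rceil$ tokens. For its fixed row $x$, let $h_t$ be the probability that a token remains at the start of round $t$. This probability is over the invitations and the client's coins, and it depends only on earlier norms. An invited client holding a token spends one with probability $\|x_t\|/(2h_t)$ and then uses $Q_{x_t/\|x_t\|}$. All other invited clients use $Q_0$.

**Lemma 4.1.** The token rule is well defined, and both variants satisfy Assumption 2. The sum of the round-$t$ uploads, multiplied by $2/(nq\eta\tau)$, is unbiased for $\mathbb EX_{1,t}$. Its mean squared error is at most

$$\frac{8\gamma_0(d+\tau^2)}{nq\eta^2\tau^2}.$$

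**Proof:** Suppose $h_j\ge1/2$ for all $j<t$. A token is then spent in round $j$ with probability exactly $q\|x_j\|/2$. The expected number spent before round $t$ is at most $Sq/2\le K/2$. Markov's inequality gives $h_t\ge1/2$, completing the induction.

Counting silence as zero, the client's output has mean $(q\eta\tau/2)x_t$. This proves unbiasedness.

Since $p\le\gamma_0$, a random client uploads with probability at most $q\min\{1,2\gamma_0\}\le b/n$. In the data-independent variant this probability is $b/n$. In both variants the output has second moment at most $2q\gamma_0(d+\tau^2)$. Independence across clients gives the error bound. ∎

The next lemma bounds what a private transcript can reveal on an event of small probability. Let $H_0=\log(2+pe^\varepsilon)\min\{1,\varepsilon^2\}$.

**Lemma 4.2.** Let $A\sim\mathrm{Bernoulli}(p)$. Independently, let $\xi\in\{\pm1\}^N$ have independent coordinates and mean $\theta$. Let $\Pi$ have law $P_\xi$ when $A=1$ and $P_0$ when $A=0$, where any two of these laws satisfy (1). Put

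$$r=\frac{\Pr[A=1\mid\Pi]}p,\qquad m=\frac{\mathbb E[A(\xi-\theta)\mid\Pi]}p .$$

For every event $E$ determined by $\Pi$,

$$\mathbb E[r1_E]\lesssim\frac{\Pr[E]+\lambda}{\gamma},\tag{3}$$

$$\mathbb E[\|m\|^21_E]\lesssim\frac{H_0}{\gamma}\big(\mathbb E[r1_E]+\Pr[E]+\lambda\big).\tag{4}$$

**Proof:** Let $\bar P$ be the marginal law of $\Pi$, and let $\ell=dP_\xi/d\bar P$. Write $\mathbb E_\xi$ for integration over the prior of $\xi$ with $\Pi$ fixed. Write $\bar{\mathbb E}$ for expectation when $\xi$ and $\Pi\sim\bar P$ are independent. Bayes' rule gives

$$r=\mathbb E_\xi\ell\le1/p,\qquad m=\mathbb E_\xi[\ell(\xi-\theta)].$$

Since $\bar P$ is a mixture of the given laws, convexity of $\Psi_\alpha$ in each argument gives

$$\bar{\mathbb E}\ell^s\le e^{\rho s(s-1)}\qquad(s\ge1\text{ or }s\le0).\tag{5}$$

Set $a=\sqrt{L/\rho}$ and $\Gamma=e^{\varepsilon+\rho}$. Then $\varepsilon=2\rho a$, and (5) with $s=a+1$ yields

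$$\bar{\mathbb E}[\ell(\ell/\Gamma)^a]\le e^{-\rho a^2}=e^{-L}\le\lambda.\tag{6}$$

Hence $\mathbb E[r1_E]=\bar{\mathbb E}[\ell1_E]\le\Gamma\Pr[E]+\lambda$. It is also at most $\Pr[E]/p$. This proves (3).

The coordinates of $\xi-\theta$ are centered, orthogonal, and have variance at most one. Bessel's inequality therefore gives

$$\|m\|^2\le\operatorname{Var}_\xi\ell\le\min\{\mathbb E_\xi\ell^2,\ \mathbb E_\xi(\ell-1)^2\}.\tag{7}$$

We prove (4) in four cases.

*Case 1: $\varepsilon\ge2$ and $pe^\varepsilon\le1$.* Here $a\ge1$, so $\ell^2\le\Gamma\ell+\Gamma\ell(\ell/\Gamma)^a$. By (6) and (7), the left side of (4) is at most $\Gamma(\mathbb E[r1_E]+\lambda)$. This suffices because $\Gamma\le e/\gamma$ and $H_0\ge\log2$.

*Case 2: $\varepsilon\ge2$ and $pe^\varepsilon>1$.* Hoeffding's lemma gives $\mathbb E_\xi e^{\langle v,\xi-\theta\rangle}\le e^{\|v\|^2/2}$. Apply the variational formula for relative entropy to the density $\ell/r$, with $v=m/r$. This gives

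$$\|m\|^2\le2r\,\mathbb E_\xi[\ell\log(\ell/r)].$$

Split the logarithm as $\log\frac1{pr}+\log(p\Gamma)+\log\frac\ell\Gamma$. Using $r\log\frac1{pr}\le\frac1p$, $r\le\frac1p$ and $\log y\le y^a$, we obtain

$$\|m\|^2\le\frac2p\Big(r\big(1+\log(p\Gamma)\big)+\mathbb E_\xi[\ell(\ell/\Gamma)^a]\Big).$$

Now (4) follows from (6), since $\gamma=p$ and $1+\log(p\Gamma)\lesssim H_0$.

In the remaining cases $\varepsilon<2$, so $H_0/\gamma\gtrsim\varepsilon^2$. By (7), it suffices to show that $\bar{\mathbb E}[(\ell-1)^21_E]\lesssim\varepsilon^2(\Pr[E]+\lambda)$.

*Case 3: $\varepsilon<2$ and $\lambda\ge1$.* By (5), $\bar{\mathbb E}(\ell-1)^2\le e^{2\rho}-1\le7\rho$. Also $\varepsilon^2\lambda=4\rho\lambda L\ge4\rho\log2$.

*Case 4: $\varepsilon<2$ and $\lambda<1$.* Let $W=|\log\ell|$, so that $(\ell-1)^2\le W^2e^{2W}$. On $\{W\le2\varepsilon\}$ this is $O(\varepsilon^2)$. On $\{W>2\varepsilon\}$, use $W^2e^{-aW/2}\le16/a^2$ and $a\varepsilon=2L$ to get

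$$W^2e^{2W}\le16a^{-2}e^{-2L}e^{(a+2)W}.$$

By (5), $\bar{\mathbb E}e^{(a+2)W}\le2e^{\rho(a+2)(a+3)}\le2e^{L+11}$. This region therefore contributes $O(a^{-2}e^{-L})$. That is $O(\varepsilon^2\lambda)$, because $a^{-2}=\varepsilon^2/(4L^2)$ and $L\ge\log2$. ∎

## 5 Main Theorems

**Theorem 5.1.** Under Assumptions 1–3, with $\rho\le1$,

$$\mathcal R\asymp\min\Big\{p^2,\frac{d\gamma^2}{bH}\Big\},\qquad\mathcal R_{\rm ind}\asymp\min\Big\{p^2,\frac{d\gamma}{bH}\Big\}.$$

In particular, if $d\gamma/(bH)\le p^2$, then

$$\frac{\mathcal R_{\rm ind}}{\mathcal R}\asymp\min\Big\{\frac1p,\ \exp\Big(2\sqrt{\rho\log\big(1+\tfrac n{bS}\big)}\Big)\Big\}.$$

**Proof:** *Upper bounds.* The zero estimate has error at most $p^2$. For the other terms we use Algorithm 1, whose privacy is proved in Theorem 5.2.

If $\varepsilon<9$, Lemma 4.1 gives error $O(d/(b\varepsilon^2))$. This suffices because $\gamma\asymp1$ and $H\asymp\varepsilon^2$.

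If $\varepsilon\ge9$, then $1/\omega=2\max\{1,pe^\varepsilon\}$, so (2) gives $(d+\tau^2)/\tau^2\lesssim d/H$. The error is therefore $O(d\gamma/(nqH))$. Substitute $nq=b/(2\gamma)$, or $nq=b$ for the data-independent variant.

*Lower bounds.* Set $B=1/\gamma$ for a general protocol and $B=1$ for a data-independent one.

Fix $\theta=(\theta_1,\dots,\theta_S)\in[-\frac12,\frac12]^{Sd}$. Client $i$ draws $A_i\sim\mathrm{Bernoulli}(p)$ and, independently, a vector $\xi_i\in\{\pm1\}^{Sd}$ with independent coordinates and mean $\theta$. Put

$$X_{i,t}=A_i\xi_{i,t}/\sqrt d\quad(t\le S),\qquad X_{i,t}=0\quad(t>S).$$

Assumption 1 holds, and the target in round $t\le S$ is $p\theta_t/\sqrt d$. Let $\mathcal F_t^-$ and $\mathcal F_t$ be the transcripts after the probe and upload stages of round $t$. Define

$$m_{i,t}=\mathbb E[A_i(\xi_{i,t}-\theta_t)\mid\mathcal F_t]/p .$$

*Step 1: information adds over clients.* The parties' private states are independent given the transcript. This follows by induction, since each message depends on one private state and the preceding transcript.

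Consequently, $m_{i,t}$ is a function of $\mathcal F_t^-$ and client $i$'s upload-stage output, and these vectors are independent given $\mathcal F_t^-$. Moreover, $\xi_{i,t}$ is independent of $(A_i,\mathcal F_t^-)$, so

$$\mathbb E[m_{i,t}\mid\mathcal F_t^-]=0.\tag{8}$$

The score of row $i$ for the coordinate $\theta_{t,j}$ is $A_i(\xi_{i,t,j}-\theta_{t,j})/(1-\theta_{t,j}^2)$. The score of $\mathcal F_t$ is the conditional expectation of the sum of the row scores. Let $I_{t,j}(\theta)$ be its second moment. Cross terms vanish by (8) and conditional independence, so

$$\sum_jI_{t,j}(\theta)\le\frac{16}9p^2\sum_i\mathbb E\|m_{i,t}\|^2.\tag{9}$$

*Step 2: silence adds little information.* Fix $i,t$, and let $u$ be the probability that client $i$ uploads, given $\mathcal F_t^-$. Define

$$C_{i,t}=\{i\text{ uploads in round }t\}\cup\{u>1/2\}.$$

Then $\Pr[C_{i,t}]\le2\Pr[i\text{ uploads in round }t]$.

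On $\{u\le1/2\}$, let $m^\bot$ be the value of $m_{i,t}$ when the client is silent. By (8) and Cauchy–Schwarz,

$$(1-u)\|m^\bot\|^2\le\frac u{1-u}\,\mathbb E\big[\|m_{i,t}\|^21_{\rm upload}\mid\mathcal F_t^-\big].$$

Since $u/(1-u)\le1$ there,

$$\mathbb E\|m_{i,t}\|^2\le2\,\mathbb E[\|m_{i,t}\|^21_{C_{i,t}}].\tag{10}$$

*Step 3: summing over rounds.* Let $\lambda_i=\sum_{t\le S}\Pr[C_{i,t}]$. Assumption 2 gives $\sum_i\lambda_i\le2bS$. We claim that

$$\sum_{t\le S}\mathbb E\|m_{i,t}\|^2\lesssim\frac{BH}\gamma(\lambda_i+\lambda).\tag{11}$$

Averaging over the other clients' rows preserves (1), by joint convexity. We may thus apply Lemma 4.2 to client $i$, the full transcript, and $E=\bigcup_{t\le S}C_{i,t}$.

The vector $m_{i,t}$ is the conditional expectation, given $\mathcal F_t$, of block $t$ of the vector $m$ in that lemma. The event $C_{i,t}\subseteq E$ is determined by $\mathcal F_t$. Jensen's inequality and (10) therefore give

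$$\sum_{t\le S}\mathbb E\|m_{i,t}\|^2\le2\,\mathbb E[\|m\|^21_E].$$

We also have $\mathbb E[r1_E]\lesssim B(\lambda_i+\lambda)$. For a general protocol this is (3). For a data-independent protocol, $\mathbb E[r1_E]=\Pr[E\mid A_i=1]=\Pr[E]$. Hence (4) proves (11) with $H_0$ in place of $H$.

Now $H_0\asymp H$ unless $\varepsilon\ge2$ and $\log(2+pe^\varepsilon)>d$. In that case $H=d$ and $\gamma\asymp p$. Put $r_t=\Pr[A_i=1\mid\mathcal F_t]/p\le1/p$. Then

$$\|m_{i,t}\|^2\le4dr_t^2\le4dr_t/p.$$

The quantity $\mathbb E[r_t1_{C_{i,t}}]$ is at most $\Pr[C_{i,t}]/p$ in general, and equals $\Pr[C_{i,t}]$ for a data-independent protocol. Together with (10), this proves (11) in the remaining case.

*Step 4: from information to error.* By (9) and (11), for every $\theta$,

$$\frac1{Sd}\sum_{t,j}I_{t,j}(\theta)\lesssim\frac{p^2BHb}{\gamma d}.$$

Give each coordinate of $\theta$ the independent prior density $2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. This density vanishes at the endpoints and has Fisher information $4\pi^2$. The van Trees inequality [13] states that any estimator based on $\mathcal F_t$ satisfies

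$$\mathbb E(\hat\theta_{t,j}-\theta_{t,j})^2\ge\frac1{\mathbb EI_{t,j}(\theta)+4\pi^2}.$$

Its regularity conditions hold because the transcript law is a finite mixture with positive weights that are polynomial in $\theta$.

Take $\hat\theta_t=\sqrt d\,\hat g_t/p$, average over $t$ and $j$, and apply Jensen's inequality:

$$\frac1S\sum_{t\le S}\mathbb E\Big\|\hat g_t-\frac{p\theta_t}{\sqrt d}\Big\|^2\gtrsim\frac{p^2}{1+p^2BHb/(\gamma d)}\asymp\min\Big\{p^2,\frac{d\gamma}{BbH}\Big\}.$$

The two values of $B$ give the two lower bounds. ∎

**Theorem 5.2.** For $\rho\le1$, both variants of Algorithm 1 satisfy Assumption 3, with the invitations included in the transcript.

**Proof:** Let $e^{\varepsilon'}$ be the ratio of the largest to the smallest value of $dQ_u/dQ_0$. It does not depend on $u$, and $1$ lies between these two values. Put $s=Sq$ and $w=\varepsilon'/\sqrt\rho$. We first show that either of the following conditions suffices:

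$$\text{(i) }K\varepsilon'^2\le\rho,\qquad\qquad\text{(ii) }s\le e^{-4-w^2/4}.$$

Different clients have independent transcripts, so consider one client with two possible rows. Run both rows with the same invitations and the same uniform coins for spending tokens. Given these, both output laws are products. Each has the factor $Q_0$ in all but at most $K$ invited rounds. By joint convexity, $\Psi_\alpha$ is at most the average of its conditional values.

Under (i), the products differ in at most $2K$ factors. Each contributes at most $\alpha\varepsilon'^2/2$ to $D_\alpha$, which proves (1).

Under (ii), $K=1$. Each row spends its token with probability at most $s/2$, so the two products coincide with probability at least $1-s$. Otherwise their likelihood ratio is a quotient of two numbers between the extreme values of $dQ_u/dQ_0$. It thus lies in $[e^{-\varepsilon'},e^{\varepsilon'}]$. With $y=\alpha-1$, we get

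$$\Psi_\alpha\le1+s(e^v-1),\qquad v=\min\{y\varepsilon',\ y(y+1)\varepsilon'^2/2\}.\tag{12}$$

If $\rho y^2\ge1$, then $v\le\rho y^2+w^2/4$. Hence $\Psi_\alpha\le1+e^{-4}e^{\rho y^2}\le e^{\rho y^2}$.

If $\rho y^2<1$, then $v\le w$. Using $w^2/2\le e^w$,

$$s(e^v-1)\le sve^v\le\rho y(y+1)\,e^{-4+2w-w^2/4}\le\rho y(y+1).$$

In both cases $\Psi_\alpha\le e^{\rho y(y+1)}$, which is (1).

It remains to check the parameters. Suppose $\varepsilon<9$. Then $s=\lambda$ and $\varepsilon'=\log\frac{1+\eta}{1-\eta}\le\varepsilon/10$.

- If $\lambda\ge e^{-8}$, then $KL\le(1+\lambda)L\le L+1\le10$, so (i) holds.
- If $\lambda<e^{-8}$, then $4+w^2/4\le4+L/100\le\log(1/\lambda)$, so (ii) holds.

Suppose $\varepsilon\ge9$. Then $e^{\varepsilon'}\le(1+2\eta e^\varepsilon)/(1-\eta)\le e^{\varepsilon-4}$. Since $L\ge\varepsilon^2/4$, we have $\lambda\le e^{1-L}$. Both variants thus have $s\le\lambda e^\varepsilon\le e^{1+\varepsilon-L}$. Therefore

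$$4\rho\big(\log(1/s)-4\big)\ge\varepsilon^2-4\varepsilon-20\ge(\varepsilon-4)^2\ge\varepsilon'^2.$$

This is (ii). It also shows that $q\le s<1$. ∎

LOCKS accounts for privacy by composing its rounds. Over a long run, an even split of the budget removes the advantage of importance sampling.

**Corollary 5.3.** Let $\rho\le1$ and let $T_0\ge\rho\log(1+n/b)$ be an integer. For a one-round protocol with budget $\rho/T_0$,

$$\mathcal R\asymp\mathcal R_{\rm ind}\asymp\min\Big\{p^2,\frac{dT_0}{b\rho\log(1+n/b)}\Big\}.$$

**Proof:** Apply Theorem 5.1 with $T=S=1$ and budget $\rho/T_0$. Then $\varepsilon\le2$, so $\gamma\asymp1$ and $H\asymp\varepsilon^2$. ∎

With Gaussian reports, the selection rule also matters. Suppose selection probabilities are a fixed multiple of the positive part of a report $\|x\|+\sigma_sZ$, with $Z\sim N(0,1)$. A unit gradient is then selected at most $1+\sqrt{2\pi}/\sigma_s$ times as often as a zero gradient, however large $n/b$ is. A threshold has no such limit.

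**Theorem 5.4.** Let $T=S=1$, $n\ge2b$ and $\rho\le1$. There is a protocol satisfying Assumptions 2 and 3 that uses only Gaussian norm reports and Gaussian uploads, and whose error under Assumption 1 is $O\big(\log(1+n/b)\,d\gamma^2/(bH)\big)$.

**Proof:** Let $\rho_2=\rho/(2+\varepsilon)$, $\mu=\sqrt{2(\rho-\rho_2)}$ and $\sigma_0^2=2/\rho_2$. A client rounds $x$ to $y=x/\|x\|$ with probability $\|x\|$, and to $y=0$ otherwise. It reports $\|y\|+Z/\mu$. If the report exceeds $z/\mu$, it uploads $y+N(0,\sigma_0^2I_d)$. The two sensitivities are $1$ and $2$, so composition and convexity give $\rho$-zCDP.

Put $q_0=\bar\Phi(z)$ and $q_1=\bar\Phi(z-\mu)$. Choose $z$ so that $q_0+pq_1=b/n$. Assumption 2 then holds. The sum of the uploads divided by $nq_1$ is unbiased, with error at most

$$\frac{b(1+d\sigma_0^2)}{n^2q_1^2}=\frac{1+d\sigma_0^2}{b}\Big(p+\frac{q_0}{q_1}\Big)^2.$$

Comparing densities gives $q_1/q_0\ge e^{\mu z-\mu^2/2}$. Since $q_0\le b/n\le1/2$, we have $z\ge0$ and $\phi(z+1)\le b/n$. Hence $z\ge\sqrt{2L}-3$, and $\mu z\ge\varepsilon-6$.

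The error is therefore $O\big(d(2+\varepsilon)\gamma^2/(b\rho)\big)$. Finally, $(2+\varepsilon)H\lesssim\varepsilon^2=4\rho L$. ∎

During training, gradients depend on earlier outputs. The variance bound of Algorithm 1 carries over to this setting when the population is large enough to use fresh clients.

**Corollary 5.5.** Let $S=T$, $n\ge bT$, $b\ge2$ and $\rho\le1$. Suppose the client losses are i.i.d., with $\|\nabla f_i(w)\|\le1$, $\mathbb E\|\nabla f_i(w)\|\le p$ and $\mathbb E\nabla f_i(w)=\nabla F(w)$ for all $w$. Let $F$ be $M$-smooth with $F(w_0)-\inf F\le\Delta$. Then a $\rho$-zCDP protocol with at most $b$ expected uploads per round achieves

$$\min_{t<T}\mathbb E\|\nabla F(w_t)\|^2\lesssim\frac{M\Delta}T+\gamma\sqrt{\frac{M\Delta d}{bHT}}.$$

**Proof:** Here $qT\le1$ and $nq\ge1$. Draw $T$ disjoint cohorts of size $\lfloor nq\rfloor$ uniformly at random. In its round, a client with gradient $x$ uses $Q_{x/\|x\|}$ with probability $\|x\|$, and $Q_0$ otherwise. The server divides the sum by $\lfloor nq\rfloor\eta\tau$.

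The cohort's data are independent of the past. As in Lemma 4.1, the upload budget holds, and the estimate is conditionally unbiased with variance at most $\sigma^2\lesssim d\gamma^2/(bH)$. The SGD bound of Ghadimi and Lan [12], with a suitable constant step size, is $O(M\Delta/T+\sigma\sqrt{M\Delta/T})$.

For privacy, condition on the cohorts. A given client is unused with probability at least $1-qT$. Otherwise it affects the transcript likelihood through a single factor in $[e^{-\varepsilon'},e^{\varepsilon'}]$. Thus (12) holds, and conditions (i) and (ii) apply as before with $K=1$. ∎

## 6 Algorithms

Algorithm 1 keeps the two sampling stages of LOCKS. The first draws a uniform cohort. In the second, clients with large gradients upload more often, while occasional uploads of pure noise conceal them.

Tokens limit how many rounds can depend on a client's data. Dividing by $h_t$ cancels the bias that this limit would cause. A client computes $h_t$ by updating the distribution of its token count after each round.

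**Algorithm 1: Private client sampling with tokens**

1. Set $q,\gamma_0,\omega,\eta,\tau$ as in Section 4. Give each client $K=\lceil Sq\rceil$ tokens.
2. For $t=1,\dots,T$:
   1. The server invites each client independently with probability $q$. Uninvited clients stay silent.
   2. An invited client holding a token spends one with probability $\|x_t\|/(2h_t)$.
   3. If it spends a token, it draws its output from $Q_{x_t/\|x_t\|}$. Every other invited client draws from $Q_0$.
   4. The server returns $\hat g_t=\dfrac{2}{nq\eta\tau}\sum(\text{uploads})$.

For large $\varepsilon$, an individual upload can carry a privacy loss close to $\varepsilon$. Definition 3.1 permits this because such uploads are rare.

## 7 Examples

Theorem 5.1 has four regimes. Each entry holds up to universal constants and is capped at $p^2$.

| Regime | Best sampling | Data-independent sampling |
|---|---|---|
| $n\le bS$ | $\dfrac{dS}{n\rho}$ | the same |
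| $n\ge bS$, $\varepsilon\le1$ | $\dfrac{d}{b\rho\log(1+n/(bS))}$ | the same |
| $1\le\varepsilon\le\log(1/p)$ | $\dfrac db\,e^{-2\varepsilon}$ | $\dfrac db\,e^{-\varepsilon}$ |
| $\varepsilon\ge\max\{1,\log(1/p)\}$ | $\dfrac{dp^2}{bH}$ | $\dfrac{dp}{bH}$ |

In the first regime, $b$ uniformly chosen uploads already match full participation. The full non-private gain $1/p$ is reached in the last regime. For fixed $\rho$ and small $p$, that regime begins when $n/(bS)$ is about $\exp\big(\log^2(1/p)/(4\rho)\big)$.

## 8 Conclusions

For i.i.d. clients with gradients drawn in advance and a local budget $\rho\le1$, we have found the minimax error of private client sampling up to universal constants. Importance sampling gains more than a constant only if a typical client would rarely be sampled while its gradient is large. Even then, the gain is subpolynomial in $n/(bS)$. Several questions remain open.

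- The lower bound concerns per-round gradient error. It does not bound the number of rounds needed by every optimizer.
- For gradients that depend on earlier outputs, we prove the upper bound only when $S=T$ and $n\ge bT$. It is open whether the dependence on $S<T$ survives.
- Budgets $\rho\gg1$ and trusted aggregation fall outside our theorems.
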